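\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\Bel}{Bel}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\halt}{\mathtt{halt}}
\newcommand{\pos}{\mathtt{pos}}
\newcommand{\enc}{\mathtt{enc}}
\newcommand{\conf}{\mathtt{conf}}

\title{Turing Completeness of Iterated Belief Revision, Simply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Sauerwald and Beierle says that every Turing computable function is computed, through a fixed loop of revisions, by a ranking function-based AGM revision operator satisfying the Darwiche-Pearl postulates. We give a short proof, built on one reversible shift of ranks. The operator we obtain is in general not computable. For functions with undecidable domain this is unavoidable: under the postulates their loop, once entered, is never left. For the same reason, the original step-by-step argument cannot work as written. After one formula of the loop is replaced, the same shift with a single exception gives a computable operator that follows the machine step by step.
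\end{abstract}

\section{Introduction}

An agent who revises her beliefs repeatedly carries information from one revision to the next. Postulates for iterated revision, above all those of \citet{DP97}, restrict how this information may evolve, and one may ask how much computation they leave room for.

\citet{Lib97} and \citet{SKLM20} studied the complexity of inference after a sequence of changes. \citet{SB22} turned to computability. By their main theorem, every Turing computable function is computed by a ranking function-based AGM revision operator that satisfies the Darwiche-Pearl postulates.\footnote{All references to that paper, including our remarks on its algorithm and proof, concern the arXiv version of February 2022. We make no claim about the text in the KR 2022 proceedings.} Their proof, the only one known to us, spreads each machine step over several revisions. It uses four types of ranking functions and five special revision rules on top of a default rule, and it leaves the verification of the postulates to the reader.

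In this paper, we choose a default rule under which the halting test undoes itself and inputs that are already believed have no effect. No special rules for intermediate types are then needed, and the postulates can be checked in a few lines. Theorem~\ref{thm:main}(a) is the theorem of Sauerwald and Beierle, with their definitions and their simulation algorithm unchanged. Its operator looks ahead to the end of the computation, and so need not be computable. Proposition~\ref{prop:blocked} shows that with this algorithm \emph{every} operator satisfying the postulates must settle termination at the first revision, which also exposes an error in the original proof. Theorem~\ref{thm:main}(b) recovers the intended computable, step-by-step simulation after one formula of the algorithm is replaced.

The framework, the algorithm and the coding of configurations are those of \citet{SB22}, but we use none of their results. Our default rule is a special case of the conditionalization of \citet{Spo88}, who also observed that conditionalization can be reversed. That the postulates let a state carry more information than its plausibility order has been studied by \citet{APW19} and \citet{SKP22}.

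\section{Formal Background}

We work in a propositional language $\Lang$ over a finite signature, whose interpretations (worlds) form the set $\Omega$. A formula or set of formulas $X$ has the model set $\mods{X}$. A \emph{belief set} is a deductively closed subset of $\Lang$, so belief sets correspond to subsets of $\Omega$. Given a total preorder $\preceq$ on $\Omega$, its strict part is $\prec$, and $\min(M,\preceq)$ consists of those $\omega\in M$ with $\omega\preceq\omega'$ for all $\omega'\in M$.

\section{Iterated Belief Revision in the Darwiche-Pearl Framework}

Following \citet{SB22}, fix a countable set $\E$ of \emph{epistemic states}. Each $\Psi\in\E$ has a belief set $\Bel(\Psi)$, and each belief set belongs to infinitely many states. Put $\mods{\Psi}=\mods{\Bel(\Psi)}$, and let $\Psi\models\alpha$ mean $\mods{\Psi}\subseteq\mods{\alpha}$. A \emph{belief change operator} is a map $\E\times\Lang\to\E$; repeated applications are read from left to right.

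We use the semantic description, due to \citet{DP97}, of revision in the sense of \citet{AGM85}.

\begin{definition}
An assignment of a total preorder $\preceq_\Psi$ to each $\Psi\in\E$ is \emph{faithful} if $\mods{\Psi}=\min(\Omega,\preceq_\Psi)$ whenever $\mods{\Psi}\neq\emptyset$. An operator $\star$ is an \emph{AGM revision operator} if, for some faithful assignment and all $\Psi$ and $\alpha$,
\begin{equation}\label{eq:agm}
\mods{\Psi\star\alpha}=\min(\mods{\alpha},\preceq_\Psi).
\end{equation}
\end{definition}

The Darwiche-Pearl postulates are:
\begin{itemize}\setlength\itemsep{0pt}
\item[] (DP1) if $\beta\models\alpha$, then $\Bel(\Psi\star\alpha\star\beta)=\Bel(\Psi\star\beta)$;
\item[] (DP2) if $\beta\models\neg\alpha$, then $\Bel(\Psi\star\alpha\star\beta)=\Bel(\Psi\star\beta)$;
\item[] (DP3) if $\Psi\star\beta\models\alpha$, then $\Psi\star\alpha\star\beta\models\alpha$;
\item[] (DP4) if $\Psi\star\beta\not\models\neg\alpha$, then $\Psi\star\alpha\star\beta\not\models\neg\alpha$.
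\end{itemize}
Their semantic counterparts relate an input $\alpha$, a prior preorder $\preceq$ and a posterior preorder $\preceq'$:
\begin{itemize}\setlength\itemsep{0pt}
\item[] (CR1) $\preceq$ and $\preceq'$ agree on $\mods{\alpha}$;
\item[] (CR2) $\preceq$ and $\preceq'$ agree on $\mods{\neg\alpha}$;
\item[] (CR3) if $\omega\in\mods{\alpha}$, $\omega'\in\mods{\neg\alpha}$ and $\omega\prec\omega'$, then $\omega\prec'\omega'$;
\item[] (CR4) if $\omega\in\mods{\alpha}$, $\omega'\in\mods{\neg\alpha}$ and $\omega\preceq\omega'$, then $\omega\preceq'\omega'$.
\end{itemize}
Only the easy half of the correspondence is needed. We include the standard argument, to make plain that inconsistent states and inputs cause no trouble.

\begin{proposition}[\citealp{DP97}]\label{prop:dp}
Suppose that a faithful assignment satisfies \eqref{eq:agm}, and that {\normalfont(CR1)--(CR4)} hold for $\alpha$, $\preceq_\Psi$ and $\preceq_{\Psi\star\alpha}$, for all $\Psi$ and $\alpha$. Then $\star$ satisfies {\normalfont(DP1)--(DP4)}.
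\end{proposition}
\begin{proof}
The postulates are trivial for inconsistent $\beta$. Otherwise $M=\mods{\Psi\star\beta}$ and $M'=\mods{\Psi\star\alpha\star\beta}$ are the nonempty sets of minimal models of $\beta$ in the two preorders. So (CR1) gives (DP1), and (CR2) gives (DP2). If $M\subseteq\mods{\alpha}$, each model of $\beta\wedge\neg\alpha$ lies strictly above the worlds of $M$ and stays so by (CR3); hence $M'\subseteq\mods{\alpha}$. If $\omega\in M\cap\mods{\alpha}$, then either $M'\subseteq\mods{\alpha}$, or $M'$ contains a model of $\neg\alpha$ and (CR4) puts $\omega$ in $M'$. In both cases $M'$ meets $\mods{\alpha}$.
\end{proof}

\section{Turing Completeness}

We first set up what it means for an operator to compute a function. Then we introduce the shift of ranks and derive the main theorem from it.

\subsection{Computability Theory}

Let $T$ be a deterministic Turing machine with alphabet $\Gamma$ and states $q_1,\dots,q_n$, of which $q_n$ is the halting state. A \emph{configuration} $C=\langle q_i,t\rangle$ consists of a state and a tape position $t=\langle t_l,t_c,t_r\rangle$, which lists the tape to the left of, under, and to the right of the head. Its \emph{tape word} is $t_lt_ct_r$. If $i=n$, then $C$ is \emph{halting}. Otherwise $C$ has a unique successor $C'$, which is computable from $C$.

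An input $\gamma\in\Gamma^*$ determines a start configuration $C_\gamma$ with tape word $\gamma$. The machine \emph{computes} the partial function $f$ for which $f(\gamma)$ is the tape word of the halting configuration reached from $C_\gamma$, and is undefined if none is reached. Such functions are called \emph{Turing computable}.

We fix a G\"odel numbering $\enc$ of tape positions, that is, a computable injection into the natural numbers with decidable range. Theorem~\ref{thm:main}(a) uses only its injectivity.

\subsection{Ranking Function-Based Change Operators}

A \emph{ranking function} is a map $\kappa:\Omega\to\mathbb{N}_0$ for which $\mods{\kappa}=\kappa^{-1}(0)$ is nonempty. Comparing ranks gives a total preorder $\preceq_\kappa$. For consistent $\alpha$, let $\kappa(\alpha)$ be the least rank of a model of $\alpha$.

\begin{definition}[\citealp{SB22}]\label{def:rfb}
An operator $\star$ is \emph{ranking function-based} if each state $\Psi$ can be labelled with a ranking function $\kappa_\Psi$ and a flag $b_\Psi\in\{\top,\bot\}$ so that:
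\begin{itemize}\setlength\itemsep{0pt}
\item[] {\normalfont(RFA0)} $b_\Psi=\bot$ exactly if $\mods{\Psi}=\emptyset$;
\item[] {\normalfont(RFA1)} $\mods{\kappa_\Psi}=\mods{\Psi}$ whenever $b_\Psi=\top$;
\item[] {\normalfont(RFA2)} $\Psi\star\alpha=\Phi\star\alpha$ whenever $(\kappa_\Psi,b_\Psi)=(\kappa_\Phi,b_\Phi)$.
\end{itemize}
\end{definition}

We regard the labelling as given along with the operator. Two further properties, which Definition~\ref{def:rfb} does not demand, will be of interest. Call $\star$ \emph{rank-faithful} if \eqref{eq:agm} holds with ${\preceq_\Psi}={\preceq_{\kappa_\Psi}}$. Call it \emph{computable} if $\kappa_{\Psi\star\alpha}$ can be computed from $\kappa_\Psi$, $b_\Psi$ and $\alpha$.

For our constructions we fix one labelling. For each belief set, the labels permitted by (RFA0) and (RFA1) form a nonempty countable set, and we map the infinitely many states with that belief set onto it. Every label $(\kappa,b)$ is then used, and we pick a state $\Psi_{\kappa,b}$ that carries it. A \emph{rule} assigns a ranking function $\kappa\star\alpha$ to each ranking function $\kappa$ and consistent $\alpha$. It \emph{induces} the ranking function-based operator
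\[
\Psi\star\alpha=
\begin{cases}
\Psi_{\kappa_\Psi\star\alpha,\top}&\text{if $\alpha$ is consistent,}\\
\Psi_{\kappa_\Psi,\bot}&\text{otherwise.}
\end{cases}
\]

Say that a ranking function $\lambda$ is an \emph{$\alpha$-revision of $\kappa$} if $\mods{\lambda}=\min(\mods{\alpha},\preceq_\kappa)$ and (CR1)--(CR4) hold for $\alpha$, $\preceq_\kappa$ and $\preceq_\lambda$. This depends only on the two preorders.

\begin{proposition}\label{prop:rule}
Let $\star$ be a rule, and let $r$ map ranking functions to ranking functions with $\mods{r(\kappa)}=\mods{\kappa}$. Suppose that $r(\kappa\star\alpha)$ is an $\alpha$-revision of $r(\kappa)$ for all $\kappa$ and all consistent $\alpha$. Then the induced operator is an AGM revision operator satisfying {\normalfont(DP1)--(DP4)}. If $r$ is the identity, the operator is rank-faithful.
\end{proposition}
\begin{proof}
Put ${\preceq_\Psi}={\preceq_{r(\kappa_\Psi)}}$. As $r$ preserves the worlds of rank $0$, this assignment is faithful, and the hypothesis gives \eqref{eq:agm} and (CR1)--(CR4) for consistent $\alpha$. For inconsistent $\alpha$, both sides of \eqref{eq:agm} are empty and the preorder does not change. Apply Proposition~\ref{prop:dp}.
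\end{proof}

\subsection{Simulation Machinery}

From now on there are two atoms, and the four worlds are named $\omega_0,\omega_q,\omega_\halt,\omega_\pos$. We write a ranking function as the list of its values in this order. The subscripts of a formula $\varphi$ list its models; for instance, $\mods{\varphi_{q,\halt}}=\{\omega_q,\omega_\halt\}$. The \emph{code} of a configuration $C=\langle q_i,t\rangle$ is
\[
\kappa_C=(0,\,i,\,n,\,m),\qquad\text{where } m=n+1+\enc(t),
\]
and it is decoded by $\conf(\kappa_C)=C$. These are the \texttt{CONF} functions of \citet{SB22}. Every code satisfies $\mods{\kappa_C}=\{\omega_0\}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\kappa\leftarrow\kappa_{C_\gamma}\star\varphi_{q,\halt}$\;
\While{$\omega_\halt\notin\mods{\kappa}$}{
$\kappa\leftarrow\kappa\star\varphi_{0,\pos}$\;
$\kappa\leftarrow\kappa\star\varphi_{0}\star\varphi_{0,q,\halt}$\;
$\kappa\leftarrow\kappa\star\chi$\;
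$\kappa\leftarrow\kappa\star\varphi_{q,\halt}$\;
}
\Return the tape word of $\conf(\kappa\star\varphi_{0,\pos})$\;
\caption{Simulation of $T$ on input $\gamma$ by $\star$, with a formula $\chi$ as parameter}\label{alg}
\end{algorithm}

In Algorithm~\ref{alg}, a ranking function $\kappa$ stands for a state labelled $(\kappa,\top)$; by (RFA2) it does not matter which. We consider two values of $\chi$:
\begin{itemize}\setlength\itemsep{0pt}
\item The \emph{original algorithm} has $\chi=\varphi_{0,q,\pos}$. It is \textsf{Simulate-TM} of \citet{SB22}, with annotations omitted and some lines merged.
\item The \emph{amended algorithm} has $\chi=\varphi_{0,\halt,\pos}$.
\end{itemize}

\begin{definition}
Let $T$ compute $f$. A ranking function-based operator \emph{simulates} $T$ in one of these algorithms if, on each input $\gamma$, the algorithm returns $f(\gamma)$ when this is defined and runs forever otherwise.
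\end{definition}

Sauerwald and Beierle say that an operator \emph{computes} $f$ if it simulates such a $T$ in the original algorithm.

Our tool is the following rule $\bullet$, which does not depend on $T$. If $\mods{\kappa}\subseteq\mods{\alpha}$, put $\kappa\bullet\alpha=\kappa$. Otherwise put
\[
(\kappa\bullet\alpha)(\omega)=
\begin{cases}
\kappa(\omega)-\kappa(\alpha)&\text{if }\omega\in\mods{\alpha},\\
\kappa(\omega)+\max\{1,\kappa(\alpha)\}&\text{if }\omega\notin\mods{\alpha}.
\end{cases}
\]
Thus a disbelieved input becomes believed exactly as firmly as it was disbelieved.

\begin{proposition}\label{prop:shift}
For all $\kappa$ and consistent $\alpha$, the function $\kappa\bullet\alpha$ is an $\alpha$-revision of $\kappa$. Moreover, for a code $\kappa_C=(0,i,n,m)$ and $\pi_C=(i,\,0,\,n-i,\,m+i)$,
\begin{equation}\label{eq:shift}
\kappa_C\bullet\varphi_{q,\halt}=\pi_C,\qquad
\pi_C\bullet\varphi_{0,\pos}=\kappa_C,\qquad
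\kappa_C\bullet\alpha=\kappa_C\ \text{ if }\omega_0\in\mods{\alpha}.
\end{equation}
\end{proposition}
\begin{proof}
The first claim is clear if $\mods{\kappa}\subseteq\mods{\alpha}$. Otherwise the models of $\alpha$ move down by a common amount and the other worlds move up by a common amount, which gives (CR1)--(CR4). Exactly the minimal models of $\alpha$ end at rank $0$. In the first two identities of \eqref{eq:shift} the input has rank $i\geq1$, so both amounts equal $i$. The third holds because $\mods{\kappa_C}=\{\omega_0\}$.
\end{proof}

Observe that $\pi_C$ is not a code, and that $\omega_\halt\in\mods{\pi_C}$ exactly if $C$ is halting.

\subsection{Main Theorem}

Part (a) of the following theorem gives Theorem~9 of \citet{SB22}.

\begin{theorem}\label{thm:main}
Let $f$ be a Turing computable function and $T$ any machine that computes it.
\begin{itemize}\setlength\itemsep{0pt}
\item[\normalfont(a)] Some ranking function-based AGM revision operator satisfying {\normalfont(DP1)--(DP4)} simulates $T$ in the original algorithm, and hence computes $f$.
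\item[\normalfont(b)] Some computable, rank-faithful, ranking function-based AGM revision operator satisfying {\normalfont(DP1)--(DP4)} simulates $T$ in the amended algorithm, with one step of $T$ per pass of the loop.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If the run from a configuration $C$ ends in the halting configuration $D$, possibly after no steps, put $r(\kappa_C)=\kappa_D$. Let $r$ fix all other ranking functions. Then $\mods{r(\kappa)}=\mods{\kappa}$. Define a rule by
\[
\kappa\star\alpha=
\begin{cases}
\lambda&\text{if } r(\lambda)=\lambda,\\
2\lambda&\text{otherwise,}
\end{cases}
\qquad\text{where }\lambda=r(\kappa)\bullet\alpha.
\]
In the second case $\lambda$ is a code, so $2\lambda$ gives $\omega_\halt$ the rank $2n$ and is not a code. In both cases, therefore, $\kappa\star\alpha$ is fixed by $r$ and has the same preorder as $\lambda$. By Proposition~\ref{prop:shift}, $r(\kappa\star\alpha)$ is an $\alpha$-revision of $r(\kappa)$, and Proposition~\ref{prop:rule} gives the postulates.

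Now run the original algorithm from $C=C_\gamma$, using \eqref{eq:shift}. If $T$ halts in $D$, the first revision yields $\pi_D$, the loop is skipped, and the last revision yields $\kappa_D$. So $f(\gamma)$ is returned. If $T$ does not halt, then $r$ fixes both $\kappa_C$ and $\pi_C$. The first revision yields $\pi_C$, and each pass leads through $\kappa_C$ back to $\pi_C$. As $C$ is not halting, the algorithm runs forever.

\medskip
(b) Define a rule by making one exception to $\bullet$:
\[
\kappa\star\alpha=
\begin{cases}
\kappa_{C'}&\text{if $\kappa=\kappa_C$ for a non-halting $C$, and $\alpha\equiv\varphi_{0,\halt,\pos}$,}\\
\kappa\bullet\alpha&\text{otherwise.}
\end{cases}
\]
This rule is computable, and so is the operator it induces. In the exceptional case, both codes order the models of $\alpha$ as $\omega_0\prec\omega_\halt\prec\omega_\pos$. This gives (CR1) and $\mods{\kappa_{C'}}=\{\omega_0\}=\min(\mods{\alpha},\preceq_{\kappa_C})$. The only model of $\neg\alpha$ is $\omega_q$, so (CR2) is trivial. Since $C$ is not halting, the only model $\omega$ of $\alpha$ with $\omega\preceq_{\kappa_C}\omega_q$ is $\omega_0$, and it lies strictly below $\omega_q$ in $\kappa_{C'}$. This gives (CR3) and (CR4). Proposition~\ref{prop:shift} covers all other cases, so Proposition~\ref{prop:rule} applies with $r$ the identity.

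By \eqref{eq:shift}, the amended algorithm reaches its loop with $\pi_{C_\gamma}$, and for non-halting $C$ a pass is
\[
\pi_C\xrightarrow{\ \varphi_{0,\pos}\ }\kappa_C
\xrightarrow{\ \varphi_0,\ \varphi_{0,q,\halt}\ }\kappa_C
\xrightarrow{\ \varphi_{0,\halt,\pos}\ }\kappa_{C'}
\xrightarrow{\ \varphi_{q,\halt}\ }\pi_{C'}.
\]
So the loop follows the run of $T$, and is left exactly when a halting configuration $D$ is reached. The last revision then turns $\pi_D$ into $\kappa_D$, and $f(\gamma)$ is returned.
\end{proof}

The proof of the theorem is complete. Our last result explains why it has two parts: neither of the additional properties in (b) can in general be had with the original algorithm.

\begin{proposition}\label{prop:blocked}
Let $\star$ be a ranking function-based AGM revision operator satisfying {\normalfont(DP1)--(DP3)}. If the original algorithm enters its loop, it never leaves it. Consequently, if $T$ computes $f$ and $\star$ simulates $T$ in the original algorithm, then:
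\begin{itemize}\setlength\itemsep{0pt}
\item[\normalfont(i)] if $\star$ is computable, the domain of $f$ is decidable;
\item[\normalfont(ii)] if $\star$ is rank-faithful, $f$ is the identity or is nowhere defined.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\beta=\varphi_{q,\halt}$. For every state $\Psi$, the set $\mods{\Psi\star\beta}$ is a nonempty subset of $\{\omega_q,\omega_\halt\}$. Call $\Psi$ \emph{blocked} if this set is $\{\omega_q\}$. The loop condition is always tested on a state $\Psi\star\beta$, and it holds exactly if $\Psi$ is blocked.

If $\Psi$ is blocked, so is $\Psi\star\alpha$ for each of the five formulas $\alpha$ in the algorithm. For $\varphi_{q,\halt}$ and $\varphi_{0,q,\halt}$ this follows from (DP1), and for $\varphi_{0,\pos}$ and $\varphi_0$ from (DP2). For $\varphi_{0,q,\pos}$ it follows from (DP3), since this formula is true in $\omega_q$ and false in $\omega_\halt$. This proves the first claim.

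Hence $f(\gamma)$ is defined exactly if $\omega_\halt\in\mods{\kappa_{C_\gamma}\star\beta}$, which gives (i). For rank-faithful $\star$, this condition says that the start state of $T$ is $q_n$, in which case $f$ is the identity. This gives (ii).
\end{proof}

The operator in the proof of \citet{SB22} is meant to be rank-faithful and to perform one step of $T$ per pass, so that proof cannot be correct as written. It fails at a step from $q_i$ to $q_n$. The rank formulas given there first move $\omega_q$ and $\omega_\halt$ to the ranks $n<2n-i$. The revision by $\varphi_{0,q,\pos}$, in Line~8 of their algorithm, then puts both at rank $n$, contrary to (CR3). That proof also asserts, as a means of obtaining (CR1) and (CR2), that rank differences within $\mods{\alpha}$ and within $\mods{\neg\alpha}$ are preserved. This is not part of their theorem, and we do not claim it for our operators.

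\section{Conclusion}

We derived the Turing completeness theorem of Sauerwald and Beierle from the three identities \eqref{eq:shift} for a single shift of ranks. With their algorithm the theorem holds as stated, but for functions with undecidable domain it holds only by way of non-computable operators. Once $\varphi_{0,q,\pos}$ is replaced by $\varphi_{0,\halt,\pos}$, a whole machine step fits into one revision, and every Turing machine is simulated by a computable operator satisfying the Darwiche-Pearl postulates. Their conclusion that these postulates leave room for arbitrary computation therefore stands.

\end{document}
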